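# An elementary proof of the equivalence between $\ell_{p,0}$ regularization and its Capped-$\ell_1$ approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Groups of variables can be selected by penalizing the number of nonzero groups. Phan and Le Thi proved that, for a DC (Difference of Convex functions) loss on a compact polyhedron, replacing this penalty by its Capped-$\ell_1$ approximation leaves the global solutions unchanged once the approximation parameter is large. We give a short proof that uses neither an exact penalty theorem nor an error bound. If the result failed, the pigeonhole principle would provide three solutions with the same combinatorial pattern, and the difference of the first two would be a feasible descent direction at the third. The argument treats all $p\in[1,+\infty]$ together and also covers local solutions of the approximate problem.

*Keywords:* Group variable selection, $\ell_{p,0}$ regularization, Capped-$\ell_1$ approximation, Polyhedral constraints

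## 1. Introduction

In many statistical models the variables come in groups, each of which should be kept or discarded as a whole. Counting the nonzero groups expresses this aim directly, but the count is discontinuous, so algorithms usually minimize a continuous substitute. One then needs to know whether the substitution changes the solutions.

Let the coordinates of $x\in\mathbb R^d$ be divided into disjoint groups $x^1,\dots,x^J$, and let $\|x\|_{p,0}$ be the number of indices $j$ with $\|x^j\|_p\ne0$. This number does not depend on $p$. The original problem is

$$\min\left\{F(x,y):=f(x,y)+\lambda\|x\|_{p,0}\ :\ (x,y)\in K\right\},\tag{1}$$

where $K\subset\mathbb R^d\times\mathbb R^m$ is a nonempty compact convex polyhedron, $f$ is the difference of two finite convex functions on $\mathbb R^d\times\mathbb R^m$, and $\lambda\geq 0$. The main theoretical result of Phan & Le Thi (2019), their Proposition 3, states that (1) is equivalent to its Capped-$\ell_1$ approximation for all parameters beyond a threshold independent of $p$. This is the result we reprove. Their algorithms and the convergence analysis of those algorithms are not considered here.

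Existing proofs of such equivalences follow three main approaches.

*Exact penalization.* Phan & Le Thi (2019) add variables bounding the group norms, observe that the enlarged feasible set is polyhedral when $p=+\infty$, apply the $\ell_0$ theorem of Le Thi et al. (2015, Section 5), and reach the other values of $p$ by comparison. The $\ell_0$ theorem carries the difficulty. Its proof introduces binary variables, relaxes them through an exact penalty theorem of DC programming (see Le Thi et al., 2012), and identifies the penalized problem with the Capped-$\ell_1$ problem.

*Removal of small components.* A shorter route is to show that solutions of the approximate problem have no small nonzero component. Lower bounds of this kind appear in Chen et al. (2010), and Bian & Chen (2020) used one to prove exactness of the Capped-$\ell_1$ approximation on a box. The direct arguments known to us need special structure. Le Thi et al. (2015) give one for boxes. For the group regularized problem, Liu et al. (2018) require that setting small groups to zero preserve feasibility. Bian et al. (2026) treat a convex loss and a penalty composed with a matrix of full row rank, with no further constraints. Pan & Chen (2021) allow more general constraints, but minimize the group count without a loss term.

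*Vertex arguments.* When the loss is concave or absent, a reformulated approximate problem has a solution among finitely many vertices, and some vertex recurs as the parameter varies (Bradley et al., 1998; Rinaldi et al., 2010). With a DC loss there need not be any vertex solution.

We borrow the lower bound strategy from the second approach and the use of recurrence from the third. Our contribution is a way to shrink the small groups without leaving an arbitrary polyhedron: we move parallel to the segment joining two other solutions with the same pattern. This simplifies the proof in three respects. Firstly, it stays in the original variables and needs no auxiliary optimization problem. Secondly, no value of $p$ is treated separately. Finally, it uses no polyhedral theory, such as duality, vertex representations or the error bound of Hoffman (1952). It shares with the classical proofs of that bound only the observation that there are finitely many sets of active constraints.

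The only result we quote is that a finite convex function on $\mathbb R^n$ is Lipschitz on every compact set (Rockafellar, 1970, Theorem 10.4).

Section 2 contains the proof, followed by remarks on its scope, and Section 3 gives the conclusion. We write $w=(x,y)$, so that $w_i=x_i$ for $i\le d$. The sign of a real number is $-1$, $0$ or $1$.

## 2. The approximate problem and its equivalence with the original problem

For $\alpha>0$ and $p\in[1,+\infty]$, the Capped-$\ell_1$ approximation of (1) is

$$\min\Big\{F_\alpha^p(w):=f(w)+\lambda\sum_{j=1}^J\min\{1,\alpha\|x^j\|_p\}\ :\ w\in K\Big\}.\tag{2}$$

The problems (1) and (2) are identical if $\lambda=0$, so we take $\lambda>0$. Fix a description of $K$ by finitely many linear inequalities. Applying the quoted result to the two convex components of $f$ gives a constant $L$ such that

$$|f(w')-f(w)|\le L\|w'-w\|_2\qquad\forall\, w,w'\in K.$$

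**Proposition 1.** *There exists $\alpha_0>0$ such that, for all $\alpha>\alpha_0$ and $p\in[1,+\infty]$, no local solution of* (2) *has a group with $0<\alpha\|x^j\|_p<1$.*

*Proof.* Otherwise there is a sequence of triples $(w,\alpha,p)$ with $\alpha\to+\infty$, in each of which $w$ is a local solution of (2) having such a group. Define the *pattern* of a triple to consist of

- the set of constraints active at $w$,
- the signs of $x_1,\dots,x_d$,
- the set $S=\{j:\alpha\|x^j\|_p<1\}$.

There are finitely many patterns, so after passing to a subsequence all triples have the same one. Let $I$ be the set of indices of the nonzero coordinates in the groups $j\in S$. This set is nonempty and is determined by the pattern.

Along the sequence, $0<|x_i|<1/\alpha\to0$ for each $i\in I$. Hence, if $u$ is the first point of the sequence and $v$ is a sufficiently late one,

$$c:=\min_{i\in I}\big(|u_i|-|v_i|\big)>0.$$

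With $u$ and $v$ fixed, choose a triple $(w,\alpha,p)$ of the sequence such that $\lambda\alpha c>L\|v-u\|_2$. For small $t>0$, put

$$w'=(x',y')=w+t(v-u).$$

A constraint active at $w$ is active at $u$ and $v$, and therefore at $w'$. The other constraints remain strict for small $t$. Thus $w'\in K$.

We now compare the terms $\min\{1,\alpha\|x^j\|_p\}$ at $w$ and $w'$. A term with $j\notin S$ equals $1$ at $w$ and cannot increase. Since $u$, $v$ and $w$ have the same signs in their first $d$ coordinates, zero coordinates of $x$ stay zero, and so do zero groups.

The remaining groups are those with $j\in S$ and $\rho:=\|x^j\|_p>0$, and there is at least one. For a nonzero coordinate $x_i$ of such a group and small $t$, the common signs and the bound $|x_i|\le\rho$ give

$$|x_i'|=|x_i|-t\big(|u_i|-|v_i|\big)\le|x_i|-tc\le(1-tc/\rho)\,|x_i|.$$

Hence $\|(x')^j\|_p\le\rho-tc$. As $\alpha\rho<1$, the term of this group decreases by at least $t\alpha c$. Altogether,

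$$F_\alpha^p(w')-F_\alpha^p(w)\le t\big(L\|v-u\|_2-\lambda\alpha c\big)<0$$

for all small $t>0$, which contradicts the local optimality of $w$. □

The equivalence now follows by the usual comparison of the two objectives.

**Theorem 1** (Phan & Le Thi, 2019, Proposition 3)**.** *There exists $\alpha_0>0$ such that, for all $\alpha>\alpha_0$ and all $p\in[1,+\infty]$, the problems* (1) *and* (2) *have the same optimal value and the same nonempty set of global solutions.*

*Proof.* Take $\alpha_0$ from Proposition 1 and let $\alpha>\alpha_0$. The problem (2) has a global solution, since $F_\alpha^p$ is continuous and $K$ is compact. Let $w^*$ be any such solution. By Proposition 1, each nonzero group of $w^*$ contributes exactly $1$ to the sum in (2), so $F(w^*)=F_\alpha^p(w^*)$. Since $F_\alpha^p\le F$ everywhere,

$$F(w^*)=F_\alpha^p(w^*)\le F_\alpha^p(w)\le F(w)\qquad\forall\,w\in K.\tag{3}$$

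Thus $w^*$ solves (1) and the optimal values agree. Conversely, if $w$ solves (1), the two ends of (3) are equal, so $w$ solves (2). □

**Remark 1.** The argument gives more than the original statement. With the same $\alpha_0$, every local solution $w^*$ of (2) is a local solution of (1), because (3) holds for $w\in K$ near $w^*$. The loss only has to be Lipschitz on $K$. For such a loss, Proposition 1 also holds on unbounded polyhedra, and the equivalence then holds whenever (2) has a global solution. The compactness assumption that Phan and Le Thi place on their enlarged feasible set is not used. As in their statement, $\alpha_0$ is not explicit.

**Remark 2.** Quoting Hoffman's error bound would assume an essential part of the theorem, since a bound of that type is one of its special cases. Indeed, take $J=1$ and suppose that $K_0=\{w\in K:x=0\}$ is nonempty. Let $f=-\operatorname{dist}(\cdot,K_0)$, which is concave, and let $\lambda>\operatorname{diam}K$. The optimal value of (1) is then $0$, so for $\alpha>\alpha_0$ Theorem 1 yields

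$$\operatorname{dist}(w,K_0)\le\lambda\alpha\|x\|_p\qquad\forall\,w\in K.$$

**Remark 3.** The finiteness of the number of constraints cannot be dropped. On the compact convex set $K=\{(x,y)\in\mathbb R^2:y^2\le x\le1\}$, take $f(x,y)=-y$ and $\lambda=2$. The only solution of (1) is the origin, with value $0$. For every $\alpha$, however, $F_\alpha^p(t^2,t)\le-t+2\alpha t^2<0$ when $t>0$ is small. Hence the origin never solves (2).

## 3. Conclusion

We have proved that the $\ell_{p,0}$-regularized problem and its Capped-$\ell_1$ approximation are equivalent for every finite DC loss and every compact polyhedron, with one threshold for all $p$. The proof rests on a single descent step. Two solutions with a common pattern supply a fixed direction, along which the loss changes at a bounded rate while the penalty falls at a rate growing with $\alpha$. This step replaces the successive reformulations and the exact penalty theorem behind the earlier proof.
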